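# Learning the NMPC: Sharp Worst-Case Bounds on Memory and Training Data for Underactuated Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate nonlinear model predictive control (NMPC) tightens the constraints for an error level $\bar e$ and then trains a surrogate by trial and error. This paper determines how much memory and data the surrogate needs, in the worst case over discrete-time $C^s$ plants with $n$ states, $m<n$ inputs and box constraints. No regularity of the NMPC law is assumed. For integer $s\ge2$, constraint satisfaction and convergence take $\Theta(\bar e^{-(n+m)/s})$ bits, whether they are required from all feasible states or only from a fixed fraction. A learner that sees only uniformly sampled states and their optimal input sequences needs $\Theta(\bar e^{-(n+m)/s}/\delta)$ examples to reach an expected failure probability $\delta$. For $s=1$, the rates are $\bar e^{-n}\log(1/\bar e)$ and $\bar e^{-n}/\delta$. If the learner sees only first inputs, or must return a static feedback, the data exponent is $n$ for every $s$ and fixed $\delta\le1/3$. The lower bounds require a fixed but sufficiently long horizon, large derivative bound and small terminal set. The upper bounds do not limit computation time.

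**Keywords:** Model predictive control; Neural networks; Nonlinear systems; Learning-based control; Sample complexity

## 1 Introduction

Approximate NMPC replaces online optimization by a map fitted offline. Building on [2,3], Yu et al. [1] tighten the constraints for a prescribed error $\bar e$. They train a deep neural network (DNN) on uniformly sampled states labelled with optimal input sequences, and verify the closed loop statistically. When verification fails, they enlarge the network or the dataset. They point out a trade-off between $\bar e$ and network size, but do not quantify it.

Existing guarantees fall into three groups.

The first relies on regularity of the control law. Li and You [4] bound the size of ReLU networks for linear MPC. Nonlinear MPC has been treated under Lipschitz conditions [5] and kernel-space conditions [6]. However, a smooth plant can have a discontinuous NMPC law.

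The second relies on special structure. Networks of polynomial size exist for suitable compositional problems whose cost is convex in the input sequence [7,8].

The third checks or safeguards a given network [9,10]. It does not say how large a successful network must be.

The main contribution of this paper is a set of matching upper and lower bounds that depend only on the smoothness of the plant. For $m<n$ and under Assumptions 1–3 below, the rates are as follows.

| Resource | $s=1$ | $s\ge2$ |
|---|---|---|
| Memory in bits | $\bar e^{-n}\log(1/\bar e)$ | $\bar e^{-(n+m)/s}$ |
| Examples labelled with input sequences | $\bar e^{-n}/\delta$ | $\bar e^{-(n+m)/s}/\delta$ |
| Examples, for first-input labels or static feedback (fixed $\delta\le1/3$, up to a logarithm) | $\bar e^{-n}$ | $\bar e^{-n}$ |

Three consequences follow.

(i) A feedback law has $n$ arguments, but its worst-case complexity is governed by $n+m$. For $s\ge2$, a safe controller can need as many bits, up to a constant factor, as the entire plant model. Accepting a probabilistic guarantee saves at most a constant factor.

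(ii) A learner can exploit the smoothness of a plant it never sees, even if the labels are discontinuous or suboptimal.

(iii) To do so, it needs sequence labels and a controller that remembers the past. The choice between fitting sequences and first inputs, discussed in [1, Remark 2], can therefore change the exponent.

The closest lower bounds concern other questions. The input dimension appears in the cost of *computing* a value function [11], where all inputs must be searched. Here it remains in the cost of *storing* the result. Lower bounds for imitating smooth experts appear in [12], and the benefit of executing predicted sequences is studied in [13]. Those works analyze the compounding of errors over time.

The voting rule in Theorem 1 is due to Joshi et al. [14]. Lemma 3 adapts a classical construction of smooth functions with many critical values [16,17]. The main new step is the family of plants in Section 3.2.

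Section 2 formulates the problem, and Section 3 proves the bounds. Section 4 illustrates them, and Section 5 discusses their limits.

### 1.1 Notations and Basic Definitions

The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. The closed ball of radius $\eta$ about the origin is $\mathcal B(\eta)$. Write $\mathbb I_{a:b}=\{a,\dots,b\}$. Superscripts on vectors denote coordinates, and $\mathbf e_l$ is a coordinate vector. Floors and remainders act coordinatewise. Constants $c,C>0$ may depend on all fixed design data, but not on $\bar e$, $\delta$ or the individual plant.

## 2 Problem Statement

### 2.1 Nonlinear Model Predictive Control

Let $n\ge2$ and $m\ge1$. The plant is
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathcal X=[-1,1]^n,\quad u_k\in\mathcal U=[-1,1]^m,$$
and its state is measured exactly.

Fix a horizon $N$, weights $Q,R\succ0$, a gain $K$, and a matrix $P\succeq Q_K:=Q+K^\top RK$. Fix also a terminal set $\mathcal X_f=\{x:\|x\|_P^2\le\alpha\}$, with $\alpha>0$, such that $\mathcal X_f\subset\operatorname{int}\mathcal X$ and $K\mathcal X_f\subset\operatorname{int}\mathcal U$. Let $s\ge1$ be an integer and let $L\ge1$.

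**Assumption 1.** The map $f$ is $C^s$ on $\mathcal X\times\mathcal U$, and $f(0,0)=0$. Its derivatives of orders $0,\dots,s$ have operator norm at most $L$.

**Assumption 2.** For all $x\in\mathcal X_f$, $\|f(x,Kx)\|_P^2\le\|x\|_P^2-\|x\|_{Q_K}^2$.

Let $\mathcal P$ be the class of all such plants. The constraints are tightened as in [1, Section 3.1], with Lipschitz constant $L$. Put
$$\Lambda_i=\sum_{j=0}^{i-1}L^j,\qquad \bar\delta_i=L\bar e\,\Lambda_i,$$
$$\mathcal U'=(1-\bar e)\mathcal U,\qquad \mathcal X_i'=(1-\bar\delta_i)\mathcal X,\qquad \mathcal X_f'=\Big(1-\bar\delta_N\sqrt{\lambda_{\max}(P)/\alpha}\Big)\mathcal X_f .$$

**Problem 1.** Given $x_0=x$, minimize
$$\sum_{i=0}^{N-1}\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)+\|x_N\|_P^2$$
subject to $x_{i+1}=f(x_i,u_i)$, $u_i\in\mathcal U'$ and $x_i\in\mathcal X'_i$ for $i\in\mathbb I_{0:N-1}$, and $x_N\in\mathcal X'_f$.

Denote the feasible region by $\mathcal F_f$, the optimal value by $V(x)$, and the lexicographically first minimizer by $\boldsymbol u^*(x)$.

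Throughout, $\bar e$ is sufficiently small. In particular, $\mathcal X_f\subset\mathcal X'_N$, $K\mathcal X_f\subset\mathcal U'$, and $f(x,Kx)\in\mathcal X_f'$ for $x\in\mathcal X_f$. Hence the compact set $\mathcal F_f$ contains $\mathcal X_f$ and has positive volume.

### 2.2 Controllers and Their Memory

A *controller* is a sequence of Borel maps $(x_0,\dots,x_k)\mapsto u_k$. It is *static* if $u_k=\pi(x_k)$ for one map $\pi$.

An initial state is *safe* if the closed loop respects $\mathcal X$ and $\mathcal U$ at all times and converges to the origin. The *failure probability* is the probability that a uniformly drawn state of $\mathcal F_f$ is unsafe.

Let $\mathsf B(\bar e,\delta)$ be the least $b$ for which some list of $2^b$ controllers contains, for every $f\in\mathcal P$, one with failure probability at most $\delta$. This is the number of plant-dependent bits that must be stored. Any fixed architecture with $b$ bits of parameters defines such a list, however it is trained.

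### 2.3 Learners and Their Data

A dataset consists of $D$ independent uniform states $x\in\mathcal F_f$ with labels $\boldsymbol u^*(x)$. A *learner* is a measurable, possibly randomized rule that turns the dataset into a controller. It knows the design data and the class $\mathcal P$, but has no other access to $f$.

Let $\mathsf D(\bar e,\delta)$ be the least $D$ for which some learner has expected failure probability at most $\delta$ for every $f\in\mathcal P$. Define $\mathsf D_{\rm first}$ in the same way when only the first input of each label is shown. Define $\mathsf D_{\rm static}$ when full labels are shown but the controller must be static.

Fix any $\mu_0\in(0,1)$, and consider $\delta\le1-\mu_0$. The next assumption is used only for lower bounds.

**Assumption 3.** $N\ge(n-1)(s+3)+2$, $L\ge L_0$ and $\mathcal X_f\subset[-r,r]^n$. The constants $L_0,r>0$ are chosen in Section 3 and depend only on $n,m,s,\mu_0$.

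### 2.4 The General Idea

Tightening allows a plan computed for one plant to be used on nearby plants. The upper bounds therefore follow by covering the class of plants.

For the lower bounds, note that a $C^s$ plant can hide one symbol in each cell of side $h\asymp\bar e^{1/s}$ in $\mathcal X\times\mathcal U$. A law with a bounded Lipschitz constant meets only about $h^{-n}$ of these $h^{-(n+m)}$ cells. The plants below force the first input to reproduce the fine binary digits of the state. The graph of a safe law must then visit a fixed fraction of all cells, and the controller must know the symbols hidden there.

## 3 The Cost of Learning the NMPC

Define
$$\gamma=\min\Big\{n,\frac{n+m}{s}\Big\},\qquad \underline\gamma=\min\Big\{n-1+\frac1s,\frac{n+m}{s}\Big\}.$$
Section 3.1 proves upper bounds with exponent $\gamma$. Sections 3.2 and 3.3 prove lower bounds with exponent $\underline\gamma$. Section 3.4 treats first-input labels and static feedback.

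### 3.1 Sufficient Memory and Data

Let $g\in\mathcal P$ and $j\in\mathbb I_{1:N}$. A plan $\boldsymbol u\in\mathcal U^j$ is *$(g,\eta)$-admissible at $z_0$* if the trajectory $z_{i+1}=g(z_i,u_i)$ satisfies
$$z_i+\mathcal B(\eta\Lambda_i)\subset\mathcal X\quad(i<j),\qquad z_j+\mathcal B(\eta\Lambda_j)\subset\mathcal X_f .$$
Every feasible sequence of Problem 1 is $(f,L\bar e)$-admissible.

**Lemma 1 (Transfer of Plans).** *Let $\boldsymbol u\in\mathcal U^j$ be $(g,\eta)$-admissible at $z_0$.*

*1) Suppose that $\tilde g\in\mathcal P$, $\tilde z_0\in\mathcal X$ and $\tilde{\boldsymbol u}\in\mathcal U^j$ satisfy*
$$\sup\|g-\tilde g\|+L\|z_0-\tilde z_0\|+L\max_i\|u_i-\tilde u_i\|\le\eta'\le\eta .$$
*Then $\tilde{\boldsymbol u}$ is $(\tilde g,\eta-\eta')$-admissible at $\tilde z_0$.*

*2) If $j\ge2$, the tail $(u_1,\dots,u_{j-1})$ is $(g,\eta)$-admissible at every point of $z_1+\mathcal B(\eta)$.*

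*Proof.* In 1), the state deviation is at most $\eta'$ after one step. Each later step multiplies it by at most $L$ and adds at most $\eta'$. By induction it is at most $\eta'\Lambda_i$ at step $i\ge1$, which also keeps the perturbed states in $\mathcal X$. In 2), the deviation after $i$ steps is at most $L^i\eta=\eta(\Lambda_{i+1}-\Lambda_i)$. $\square$

**Theorem 1 (Upper Bounds).** *Let $\mathcal P'\subseteq\mathcal P$. Suppose that each of its members is within uniform distance $\bar e/4$ of a set $\mathcal G\subset\mathcal P$ of at most $2^H$ plants.*

*1) There is a list of at most $2^{\min\{H,\;C\bar e^{-n}\log(1/\bar e)\}}$ static controllers with the following property. For each $f\in\mathcal P'$, one of them makes every state of $\mathcal F_f$ safe and the origin asymptotically stable.*

*2) Some learner has expected failure probability at most $\min\{H,C\bar e^{-n}\}/D$ for every $f\in\mathcal P'$. This remains true if the labels are any Borel selection of feasible sequences.*

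*For $\mathcal P'=\mathcal P$, one can take $H=C\bar e^{-(n+m)/s}$.*

*Proof.* The last statement is the Kolmogorov–Tikhomirov theorem [15]: a bounded subset of $C^s$ on a $q$-dimensional cube has a uniform $\eta$-net of logarithmic size $O(\eta^{-q/s})$.

Put $\eta=\bar e/2$. Partition each of $\mathcal X$ and $\mathcal U$ into congruent cubes. Let $[\cdot]$ round to the cube centres, with error at most $\eta/(4L)$. This takes $G\le C\bar e^{-n}$ state cells.

Given $f$, choose $g^*\in\mathcal G$ within distance $\eta/2$ of it. Lemma 1 gives two facts.

- **(A)** If $\boldsymbol u$ is feasible at $x$, then $[\boldsymbol u]$ is $(g^*,\eta)$-admissible at $[x]$.
- **(B)** A plan that is $(g^*,\eta)$-admissible at $[x]$ is $(f,0)$-admissible at $x$.

*Part 1).* Use a robust minimum-time law, in the spirit of [20]. At each centre, select by a fixed rule a shortest $(g^*,\eta)$-admissible plan with rounded inputs. Let $\pi$ be its first input, or $0$ if there is no such plan. Apply $Kx$ in $\mathcal X_f$ and $\pi([x])$ elsewhere.

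By (A), a plan exists at $[x]$ for every feasible $x$. Suppose that $x\notin\mathcal X_f$ and that the plan at $[x]$ has length $j$ and first predicted state $z_1$. The true successor satisfies $\|x^+-z_1\|\le3\eta/4$. If $j=1$, then $x^+\in\mathcal X_f$. Otherwise $x^+\in\mathcal X$ and $\|[x^+]-z_1\|\le\eta$, so Lemma 1 supplies a plan of length $j-1$ at $[x^+]$.

Thus $\mathcal X_f$ is reached within $N$ steps, and Assumption 2 applies from then on. The table $\pi$ is determined by $g^*$. It can also be stored directly in $CG\log(1/\bar e)$ bits.

*Part 2).* A first learner looks for a training state in the cell of $x_0$. It executes that state's label until $\mathcal X_f$ is reached, and then applies $Kx$. By Lemma 1, it fails only if the cell is unsampled. If the cells have probabilities $p_c$, this happens with probability
$$\sum_c p_c(1-p_c)^D\le G/D. \tag{1}$$

A second learner uses the voting rule of [14]. Say that $g\in\mathcal G$ *approves* a rounded plan of length $N$ at $x$ if the plan is $(g,\eta)$-admissible at $[x]$. Give every $g$ weight one and process the examples in order.

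Before example $i$, let $\hat{\boldsymbol u}_i(x)$ be a plan with the greatest approving weight at $x$, with ties broken by a fixed order. At the $i$-th training state, let $A$ be the set approving the rounded label, and let $\hat A$ be the set approving the prediction. Set the weights outside $A$ to zero, and double those in $A\setminus\hat A$.

Write $\omega$ for the weights before this update. Since $\omega(A)\le\omega(\hat A)$, the new total is
$$\omega(A)+\omega(A\setminus\hat A)\le\omega(A)+\omega(\hat A\setminus A)\le\omega(\mathcal G).$$
The total therefore never exceeds $2^H$. By (A), $g^*$ is never removed. Its weight doubles whenever it rejects the prediction, so this happens at most $H$ times.

The $i$-th training state is independent of the map $\hat{\boldsymbol u}_i$. Choose $i$ uniformly from $\mathbb I_{1:D}$. Then $g^*$ rejects $\hat{\boldsymbol u}_i(x_0)$ at a fresh state with probability at most $H/D$. The controller executes this plan until $\mathcal X_f$ is reached and then applies $Kx$. By (B), approval implies safety. $\square$

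**Remark 1 (Trial and Error).** Take $D\ge4H/\delta$. By Markov's inequality, each independent run of the voting learner has failure probability at most $\delta/2$ with probability at least one half. The dataset size can therefore be fixed before training.

### 3.2 Plants That Test Their Inputs

#### 3.2.1 Stations

Put $d=n-1$ and write $x=(x^{\rm d},x^{\rm t})\in\mathbb R^d\times\mathbb R$. The first part carries data. The last coordinate performs tests through the constraint $x^{\rm t}\le1$.

A *station* consists of three concentric closed cubes in $\mathbb R^d$ of increasing size, called inner, middle and outer. It carries a smooth update $F_j(x,u)\in\mathbb R^d$ and a smooth test $T_j(x,u)\in\mathbb R$. Distinct stations have disjoint outer cubes.

Choose smooth cutoffs $\psi_j,\tilde\psi_j$ with values in $[0,1]$. The first equals one exactly on the inner cube and vanishes outside the middle cube. The second equals one on the middle cube and vanishes outside the outer cube. Define
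$$f^{\rm d}=\sum_j\tilde\psi_j(x^{\rm d})F_j,\qquad f^{\rm t}=2+\sum_j\psi_j(x^{\rm d})(T_j-1). \tag{2}$$

**Lemma 2 (Stations).** *Over the inner cube of station $j$, $f=(F_j,1+T_j)$. If $f(x,u)\in\mathcal X$, then $x^{\rm d}$ lies in the middle cube of some station $j$, $T_j(x,u)\le0$, and $f^{\rm d}(x,u)=F_j(x,u)$.*

*Proof.* The first claim is immediate. The inequality $f^{\rm t}\le1$ requires $\psi_j(1-T_j)\ge1$ for some $j$. Hence $\psi_j>0$, $T_j\le0$ and $\tilde\psi_j=1$. $\square$

#### 3.2.2 Reading Digits Smoothly

**Lemma 3 (Digit Reader).** *Let $w_0,\dots,w_{q-1}\in\mathbb R^d$ satisfy*
$$\sum_{j=0}^{q-1}2^{q-j}\|w_j\|^{1/s}\le A_s:=2\sum_{j\ge0}2^{-j/s}. \tag{3}$$
*There are disjoint open intervals $I_\beta\subset(0,\frac12)$, $\beta\in\{0,1\}^q$, of length $2^{-q}/(2+2A_s)$, and a smooth map $\Gamma:\mathbb R\to\mathbb R^d$, such that*
$$\Gamma=\sum_j\beta_jw_j\quad\text{on }I_\beta .$$
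*The values of $\Gamma$ lie in the convex hull of these sums. Its derivatives of orders $1,\dots,s$ are bounded in terms of $s$ alone.*

*Proof.* List the words $\beta$ in binary counting order, with $\beta_0$ least significant. Lay out intervals of length $2^{-q}$ in that order. When two consecutive sums differ by $\Delta$, leave a gap of length $\|\Delta\|^{1/s}$ between their intervals.

Bit $j$ changes fewer than $2^{q-j}$ times. By subadditivity of the $s$-th root and (3), the gaps have total length at most $A_s$.

Across each gap, interpolate with a rescaled fixed smooth monotone step that is flat at both ends. For $1\le i\le s$, its $i$-th derivative is at most a constant times $\|\Delta\|^{1-i/s}\le(1+A_s)^s$. Extend by constants, and compress the axis by the factor $2+2A_s$. $\square$

#### 3.2.3 The Family of Plants

*Constants.* Put $S=d(s+3)$. Choose $r>0$ with
$$6r(S+1)<1,\qquad 2(S+1)(4r)^d\le\tfrac12\mu_08^{-n}. \tag{4}$$
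Let $p$ be the largest multiple of $d(s+1)$ with $r2^{-sp}\ge5\bar\delta_N$. Define
$$h=2^{-p},\qquad \epsilon=rh^s,\qquad m'=\min\{m,d(s-1)\},\qquad t=m'p/d .$$
Then $h\asymp\bar e^{1/s}$ and $\epsilon2^{p+t}\le r$. Also, either $t=0$ or $t\ge2$.

Put $\lambda=\frac12\mu_04^{-n}$. The number of symbols is $\kappa=\lceil2^{2/\lambda}\rceil$ if $s\ge2$, and $\kappa=2^p$ if $s=1$. For small $\bar e$, $\kappa\ge2^{2/\lambda}\ge8/\mu_0$ in both cases. Finally, take a parameter $\vartheta\in(0,1]$ and put $w=\vartheta^{1/d}/4$.

*Cells.* Let $E=[\frac14,\frac34)^n$, with normalized coordinates $\xi^l=2x^l-\frac12$. For $x\in E$, define coarse and fine digits by
$$a(x)=\lfloor2^p\xi\rfloor,\qquad b(x)=\lfloor2^{p+t}\xi^{\rm d}\rfloor\bmod2^t .$$
Their level sets $E_{a,b}$ partition $E$ into
$$M=2^{np+dt}=h^{-(n+m')}\asymp\bar e^{-\underline\gamma} \tag{5}$$
congruent cells. A *key* $\theta$ assigns a symbol $\theta(a,b)\in\mathbb I_{1:\kappa}$ to each cell.

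*Fine readers.* List the $dt=m'p$ vectors $\epsilon2^i\mathbf e_l$, with $0\le i<t$ and $1\le l\le d$, by increasing norm. Deal them in turn to the first $m'$ input coordinates. Each coordinate receives vectors $w_0,\dots,w_{p-1}$ with
$$\|w_j\|\le h^s2^{m'(j+1)/d}\le h^s2^{(s-1)(j+1)} .$$
Thus $2^{p-j}\|w_j\|^{1/s}\le2\cdot2^{-j/s}$, and Lemma 3 gives maps $\Gamma_1,\dots,\Gamma_{m'}$.

Take products of their intervals, using $(0,\frac12)$ in the remaining input coordinates. This gives disjoint open boxes $I_b\subset\mathcal U'$, indexed by $b\in\{0,\dots,2^t-1\}^d$, on which
$$\Gamma(u):=\sum_{i=1}^{m'}\Gamma_i(u^i)=\epsilon b .$$
Cut each $I_b$ along $u^1$ into $\kappa$ congruent open slices $I_{b,\ell}$. All their sides are at least $h$ times a constant depending only on $n,s,\mu_0$.

*The hidden table.* Choose rescaled copies of fixed smooth bumps with values in $[0,1]$, as follows.

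- The bump $\varphi_a(\xi)$ is supported in $h(a+(0,1)^n)$ and equals one on $h(a+[\frac14,\frac34]^n)$.
- The bump $\varphi_{b,\ell}(u)$ is supported in $I_{b,\ell}$ and attains the value one. For fixed $b$, these bumps are translates of each other.

Set
$$\chi_\theta(x,u)=\sum_{a,b}\varphi_a(\xi)\,\varphi_{b,\theta(a,b)}(u).$$

*Coarse readers.* Group the vectors $\epsilon2^{t+i}\mathbf e_l$, with $0\le i<p$ and $1\le l\le d$, according to $l$ and $i\bmod(s+1)$. There are $d(s+1)$ groups, each with $q=p/(s+1)$ members. Since $\epsilon2^{t+i}\le2^{i-p}$, each group, in increasing order, satisfies
$$\|w_j\|\le2^{s-(s+1)(q-j)},\qquad\text{hence}\qquad 2^{q-j}\|w_j\|^{1/s}\le2\cdot2^{-(q-j)/s}.$$
Lemma 3 gives maps $\tilde\Gamma_1,\dots,\tilde\Gamma_{d(s+1)}$. Choosing one interval of each map and adding the values produces exactly the vectors $\epsilon2^t\tilde a$, with $\tilde a\in\{0,\dots,2^p-1\}^d$. Let $\chi_j$ be a sum of rescaled bumps of height one, one in each interval of $\tilde\Gamma_j$.

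*The plant.* Station $0$ has the cubes $[\frac14,\frac34]^d$, $[\frac15,\frac45]^d$ and $[\frac16,\frac56]^d$. Stations $j\in\mathbb I_{1:S}$ have centres $c_j=-\frac{j}{S+1}\mathbf e_1$. The terminal station has centre $c_{S+1}=0$. The cubes of these small stations have half-widths $r,2r,3r$. By (4), all outer cubes are disjoint and lie in $(-1,1)^d$.

At a small station, write $y=x^{\rm d}-c_j$. Define $f_\theta$ by (2) and the following rules.

| Station | Update $F_j$ | Test $T_j$ |
|---|---|---|
| $0$ | $c_1+\epsilon2^{p+t}\xi^{\rm d}-\Gamma(u)$ | $\epsilon(1-2\chi_\theta(x,u))$ |
| $1,\dots,d(s+1)$ | $c_{j+1}+y-\tilde\Gamma_j(u^1)$ | $\epsilon(1-2\chi_j(u^1))$ |
| next $2d$, one per $l$ and sign | $c_{j+1}+y$ | $\pm(y^l-\epsilon/2)-w\epsilon-\bar\delta_{j+1}$ |
| $S+1$ | $0$ | $-1$ |

Let $\mathcal R$ be the part of $\mathcal X$ above the middle cubes of the small stations. By (4),
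$$\operatorname{vol}\mathcal R\le\tfrac12\mu_08^{-n}. \tag{6}$$

**Lemma 4 (Properties of the Family).** *Under Assumption 3, the following hold.*

*1) Every $f_\theta$ belongs to $\mathcal P$.*

*2) Suppose that a trajectory has $x_0,\dots,x_{S+1}\in\mathcal X$. Then $x_0\in E\cup\mathcal R$. If $x_0\in E_{a,b}$, then $u_0\in I_{b,\theta(a,b)}$.*

*3) The feasible region $\mathcal F$ is independent of $\theta$. Labels in $E_{a,b}$ depend on $\theta$ only through $\theta(a,b)$. Labels outside $E$ are independent of $\theta$.*

*4) With $v=2^{-n-d}\vartheta$,*
$$\operatorname{vol}(\mathcal F\cap E_{a,b})\le \frac vM,\qquad \operatorname{vol}(\mathcal F\cap E)\ge2^{-n}v\ge8^{-n}\vartheta,\qquad \operatorname{vol}\mathcal F\ge2(2r)^d .$$

*Proof.* *Part 1).* In each of $\chi_\theta$ and $\chi_j$, the bumps have disjoint supports and widths at least a constant times $h$. Their derivatives up to order $s$ are $O(h^{-s})$, which the factor $\epsilon$ cancels. Lemma 3 bounds the readers, and the cutoffs depend only on $n$ and $r$.

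Hence the $C^s$ norm of $f_\theta$ is at most a constant $L_0(n,m,s,\mu_0)$. Moreover, $f_\theta=0$ over the inner terminal cube, and therefore on $\mathcal X_f\times\mathcal U$. Assumption 2 follows from $P\succeq Q_K$.

*Part 2).* Outside $E$, $\chi_\theta=0$ and $T_0>0$. Lemma 2 therefore gives $x_0\in E\cup\mathcal R$.

Let $x_0\in E_{a,b}$. Passing the first test requires $u_0\in I_{\tilde b,\theta(a,\tilde b)}$ for some $\tilde b$. Each coordinate of $\epsilon2^{p+t}\xi^{\rm d}$ lies in $[0,r]$, and so does each coordinate of the total subtracted by the readers. The trajectory thus visits the inner cubes of stations $1,\dots,S+1$ in order.

Passing the coarse tests forces each reader's argument into one of its intervals. After these stations,
$$y=\epsilon\big(2^{p+t}\xi^{\rm d}-\tilde b-2^t\tilde a\big) \tag{7}$$
for an integer vector $\tilde a$. The last $2d$ tests give
$$|y^l-\epsilon/2|\le w\epsilon+\bar\delta_N<\epsilon/2,\qquad l\in\mathbb I_{1:d}.$$
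Therefore $\lfloor2^{p+t}\xi^{\rm d}\rfloor=\tilde b+2^t\tilde a$, and so $\tilde b=b$.

*Part 3).* The plants agree outside $E$. By Lemma 2, every successor that lies in $\mathcal X$ is above the outer cube of a small station, and hence outside $E$. Thus the key affects a feasible trajectory only at its first step, and only if it starts in $E$.

For $x_0\in E_{a,b}$, part 2) confines $u_0$ to $I_{b,\theta(a,b)}$. On that slice, $f_\theta(x_0,\cdot)$ depends on no other symbol. This proves the claims about labels. If this symbol changes, translating $u_0$ to the new slice reproduces the same state trajectory. Hence feasibility is unchanged.

*Part 4).* For a trajectory starting in $E$, the tightened constraint after station $j$ requires $T_j\le-\bar\delta_{j+1}$. By (7), feasibility therefore requires
$$\operatorname{frac}(2^{p+t}\xi^l)\in[\tfrac12-w,\tfrac12+w],\qquad l\in\mathbb I_{1:d}. \tag{8}$$
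This selects a fraction $(2w)^d=2^{-d}\vartheta$ of each cell, which gives the first bound.

Conversely, suppose that (8) holds and $\varphi_{a(x)}(\xi)=1$. Choose inputs that encode the correct digits and make every tested bump equal to one. The reader tests then equal $-\epsilon\le-\bar\delta_N$, and (8) gives the remaining tests. All other state constraints hold with a fixed margin. Finally, $x_{S+2}=0$ and $S+2\le N$. So the state is feasible.

Since $t=0$ or $t\ge2$, restricting $\xi$ to the central half of its coarse cell in each coordinate retains at least a fraction $2^{-n}$ of the set (8). This gives the second bound. The third holds because every state above the inner terminal cube is feasible. $\square$

### 3.3 Necessary Memory and Data

**Theorem 2 (Lower Bounds).** *Under Assumption 3, for all sufficiently small $\bar e$,*
$$\mathsf B(\bar e,\delta)\ge c\,\bar e^{-\underline\gamma}\quad(0\le\delta\le1-\mu_0),\qquad \mathsf D(\bar e,\delta)\ge c\,\bar e^{-\underline\gamma}/\delta\quad(0<\delta\le1-\mu_0).$$
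*If $s=1$, then also $\mathsf B(\bar e,\delta)\ge c\,\bar e^{-n}\log(1/\bar e)$.*

*Proof.* Draw the symbols of $\theta$ independently and uniformly.

*Memory.* Take $\vartheta=1$ and fix a controller. Let $Z_{a,b}$ be the fraction of $E_{a,b}$ on which its first input lies in $I_{b,\theta(a,b)}$. These variables are independent and lie in $[0,1]$. Their means are at most $1/\kappa$, because the slices are disjoint.

By Lemma 4 and (6), the safe states have volume at most
$$\tfrac12\mu_08^{-n}+\frac{2^{-n}}{M}\sum_{a,b}Z_{a,b}.$$
Since $\operatorname{vol}\mathcal F\ge8^{-n}$, a failure probability of at most $1-\mu_0$ requires $\sum Z_{a,b}\ge\lambda M$.

Convexity gives $\mathbb E\,\kappa^{Z_{a,b}}\le1+(\kappa-1)/\kappa\le2$. Markov's inequality then yields
$$\mathbb P\Big[\sum Z_{a,b}\ge\lambda M\Big]\le2^M\kappa^{-\lambda M}\le\kappa^{-\lambda M/2}.$$
A list that serves every key must therefore have at least $\kappa^{\lambda M/2}$ members. Thus $\mathsf B\ge\frac\lambda2M\log_2\kappa$. Both memory bounds follow from (5) and the choice of $\kappa$.

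*Data.* Take $\vartheta=\delta$, and use the unseen-cell argument of [18]. Let $p_{a,b}$ be the probability of $E_{a,b}$ under the uniform distribution on $\mathcal F$. Lemma 4 and (6) give
$$p_{a,b}\le\frac{\delta}{2(2r)^dM},\qquad \sum_{a,b}p_{a,b}\ge\frac{\delta}{\delta+\mu_0/2}\ge\frac{\delta}{1-\mu_0/2}.$$

Condition on the dataset and on the learner's randomness. By Lemma 4, part 3), the symbol of an unsampled cell is still uniform. By part 2), each state of that cell is safe with conditional probability at most $1/\kappa\le\mu_0/8$.

If $D\le cM/\delta$ with $c$ small enough, then $Dp_{a,b}\le\mu_0/8$ for all cells. The expected failure probability, averaged over keys, is then at least
$$\Big(1-\frac1\kappa\Big)\sum_{a,b}p_{a,b}(1-p_{a,b})^D\ge\frac{(1-\mu_0/8)^2}{1-\mu_0/2}\,\delta>\delta .$$
Some key attains at least this average. $\square$

**Theorem 3 (Sharp Rates).** *Suppose that Assumption 3 holds, and that $s=1$ or $m\le(s-1)(n-1)$. One of these two conditions holds whenever $m<n$. Then, as $\bar e\to0$ and uniformly in $0<\delta\le1-\mu_0$,*
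$$\mathsf D(\bar e,\delta)=\Theta\big(\bar e^{-\gamma}/\delta\big),\qquad 
\mathsf B(\bar e,\delta)=\begin{cases}\Theta\big(\bar e^{-n}\log(1/\bar e)\big),&s=1,\\ \Theta\big(\bar e^{-(n+m)/s}\big),&s\ge2.\end{cases}$$
*The memory rate also holds when every feasible state must be safe.*

*Proof.* If $s=1$, then $\underline\gamma=\gamma=n$. Otherwise, $\underline\gamma=\gamma=(n+m)/s$. Combine Theorems 1 and 2. $\square$

**Corollary 1 (Network Size).** *Under Assumption 3, fix a DNN architecture with $W$ parameters, whose output gives the input applied outside $\mathcal X_f$.*

*1) Suppose that $b$-bit parameters can achieve failure probability at most $1-\mu_0$ for every $f\in\mathcal P$. Then $Wb\ge c\,\bar e^{-\underline\gamma}$, for any Borel activation functions.*

*2) Suppose that the network has $\ell$ ReLU layers, and that real parameters can make every feasible state safe for every $f\in\mathcal P$. Then $W\ell\log W\ge c\,\bar e^{-\underline\gamma}$.*

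*Proof.* Part 1) is Theorem 2. For part 2), Lemma 4 shows that at least $2^{-n}M$ cells contain a feasible state. Pick one state in each, and use keys with symbols in $\{1,2\}$.

At each chosen state, the symbol decides on which side of a fixed threshold $u^1$ must lie. The architecture therefore has pseudo-dimension at least $2^{-n}M$. Its pseudo-dimension is $O(W\ell\log W)$ by [19]. $\square$

### 3.4 First-Input Labels and Static Feedback

The voting learner sees input sequences and executes them. Removing either feature removes the benefit of smoothness.

**Theorem 4 (First Inputs and Static Feedback).** *Under Assumption 3, let $0<\delta\le1/3$. For all $m,s\ge1$ and sufficiently small $\bar e$,*
$$c\,\bar e^{-n}\le\mathsf D_{\rm first},\ \mathsf D_{\rm static}\le C\bar e^{-n}\big(1/\delta+\log(1/\bar e)\big).$$
*Each lower bound already holds for a class of two $C^\infty$ plants in $\mathcal P$, depending on $\bar e$.*

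*Proof.* *Upper bound.* Use the $G$ cells from Theorem 1. Apply $Kx$ in $\mathcal X_f$. Elsewhere, apply the first optimal input of a training state $z$ in the current cell.

Put $z_1=f(z,u_0^*(z))$. The true successor is within $\bar e/4$ of $z_1$, so it lies in $\mathcal X$. Every point $z^+$ of its cell is within $\bar e/2$ of $z_1$.

At $z^+$, use the shifted optimal sequence followed by the terminal law, as in [1, Lemmas 4 and 6]. The state deviation after $i\le N-1$ steps is at most $L^{i+1}\bar e=\bar\delta_{i+1}-\bar\delta_i$. Hence the tightened state constraints hold, and the state after $N-1$ steps lies in $\mathcal X_f$. The terminal law then has its value in $\mathcal U'$ and leads into $\mathcal X'_f$.

The successor's entire cell is therefore feasible. Assumption 2 and Lipschitz continuity of the costs give
$$V(z^+)\le V(z)-\|z\|_Q^2+C\bar e .$$
For small $\bar e$, this is a fixed decrease while the true state is outside $\mathcal X_f$.

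Thus a state is safe if its own cell and all entirely feasible cells have been sampled. Each entirely feasible cell has probability at least $1/G$. Together with (1), this bounds the expected failure probability by $G/D+Ge^{-D/G}$. That is at most $\delta$ when $D\ge G(2/\delta+\ln G)$.

*Lower bound.* Use (2) with two large stations $B_+,B_-$ inside $(\frac16,1)^d$, whose inner cubes have side $\frac14$. Use also $2d+3\le S+1$ of the small stations: two called $A_+,A_-$, a chain of $2d$ further ones, and the terminal one. For signs $\sigma,\varrho$, define $f_{\sigma,\varrho}$ as follows, where $\iota\in\{+,-\}$.

- Station $B_\iota$ maps to the centre of $A_{\varrho\iota}$, with test $T=-\bar\delta_1$.
- Station $A_\iota$ passes its offset $y$ to the chain, with test
$$T=\big\|u-\tfrac{\sigma\iota}{2}\mathbf e_1\big\|^2+(1-x^{\rm t})-\bar\delta_1-\bar\delta_2 .$$
- The chain passes $y$ on unchanged, applies the tests $T=\pm y^l-\bar\delta_N$, and ends at the terminal station.

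These plants are smooth. They belong to $\mathcal P$ once $L_0$ is large enough.

The feasible states above $B_\iota$ are exactly those above its inner cube. Their optimal sequence is
$$\big(0,\ \tfrac{\sigma\varrho\iota}{2}\mathbf e_1,\ 0,\dots,0\big).$$
Indeed, the tightening forces the second input, and the other inputs do not affect the state. By (6), these states make up at least $90\%$ of the feasible region.

A feasible state above $A_\iota$ has $1-x^{\rm t}\le2\bar\delta_N$ and $|y^l|\le\bar\delta_N$ for all $l$. Such states have volume $O(\bar e^n)$. Above the remaining stations, the four plants have the same feasible states and labels.

For first-input labels, compare $f_{+,+}$ with $f_{-,+}$. Their visible labels agree above $B_\pm$. From each feasible state there, any controller sees the same $x_0,x_1$ for both plants. Its next input cannot pass both tests.

For static controllers, compare $f_{+,+}$ with $f_{-,-}$. Their full labels agree above $B_\pm$. Consider the state above the centre of $A_\iota$ with $x^{\rm t}=1-\bar\delta_1$. Each plant sends all feasible states of one large station to it, but the two plants require opposite inputs there. For each $\iota$, at least one plant therefore loses an entire large station.

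In both comparisons, the two failure probabilities of any permitted controller sum to at least $0.9$. The distributions of a single example differ by $O(\bar e^n)$ in total variation. If $D\le c\,\bar e^{-n}$, the two datasets can therefore be coupled to coincide with probability at least $0.9$. One of the expected failure probabilities is then at least $0.405>1/3$. $\square$

For the same two-plant classes, Theorem 1 needs only $\lceil1/\delta\rceil$ examples.

## 4 Example

The benchmark in [1] has $n=2$ and $m=1$. For these dimensions and $s=2$, the construction of Section 3.2 needs a horizon of seven and uses $h\asymp\sqrt{\bar e}$.

The first state coordinate has $2p$ relevant binary digits. The first input must reproduce the last $p$ of them. Three further inputs subtract the leading digits, and two tests check the remainder. The graph of a safe law consequently visits about $h^{-3}$ cells, each with its own symbol. The memory requirement is $\bar e^{-3/2}$, whereas approximating a $C^2$ function of two states would suggest $\bar e^{-1}$.

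The following table compares the exponents of $1/\bar e$.

| $(n,m,s)$ | $C^s$ function of the state | Memory and data (Theorem 3) | Data with first inputs (Theorem 4) |
|---|---|---|---|
| $(2,1,2)$ | $1$ | $3/2$ | $2$ |
| $(12,4,2)$ | $6$ | $8$ | $12$ |
| $(12,4,8)$ | $3/2$ | $2$ | $12$ |

These are rates for classes of plants, and structured subclasses can be much easier. The benchmark itself is a quadratic map. For its dimensions, the quadratic plants in $\mathcal P$ form a bounded subset of an $18$-dimensional space. Theorem 1 then requires only $O(\delta^{-1}\log(1/\bar e))$ examples, whether or not the NMPC law is continuous.

## 5 Conclusions

This paper determined the worst-case memory and data needed to replace a tightened NMPC, for $C^s$ plants with fewer inputs than states and under Assumption 3. Both have exponent $\min\{n,(n+m)/s\}$. For $s\ge2$, the data rate is attained by learning and executing input sequences. It cannot be attained with first-input labels or static feedback.

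The results have several limits.

- The hard plants are constructed for the purpose and depend on $\bar e$. They need not represent physical systems.
- The upper bounds allow expensive computation. It is not shown that a feedforward DNN attains them.
- The data lower bounds concern learners that see only the dataset. They do not cover training that also queries the model, as the trajectory terms in the loss of [1] do. The memory lower bounds cover every training method.
- When $s\ge2$ and $m>(s-1)(n-1)$, the exponent is located only between $\underline\gamma$ and $\gamma$, which differ by less than one.
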